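# Pair-Specific Null Correlations Can Make Multi-Tissue eQTL Estimation Doubly Exponentially Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The MT-eQTL model assumes that all gene-SNP pairs share one null correlation matrix $\Delta$. We study the cost of removing this assumption. Each of $N$ independent pairs contributes one vector of $K$ z-statistics and has its own unknown $\Delta$, which may depend on its eQTL configuration. The effect size covariance is known. We show that the configuration probabilities can still be estimated without bias at rate $N^{-1/2}$. However, when effects are independent across tissues, or have variances bounded by a constant below one, the minimax asymptotic variance for the null proportion is doubly exponential in $K$. This holds however little $\Delta$ is allowed to vary. For independent effects of any fixed common variance, a nearly parametric rate is attainable when $3^K=o(\log N)$ and is unattainable when $2^K\ge\log N$. For effects that are polynomially weak in $K$, priors that agree on all sets of about $\log_2\log N$ tissues become indistinguishable after a small perturbation.

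## 1 Introduction

Multi-tissue expression quantitative trait locus (eQTL) studies ask in which tissues a genetic variant affects the expression of a gene. The MT-eQTL model of Li, Shabalin, Rusyn, Wright and Nobel (2018) assigns to each gene-SNP pair a binary configuration across $K$ tissues. It learns the distribution $\mathbf p$ of configurations from the z-statistics of all pairs. Local false discovery rates and assessments of tissue specificity are then computed from the fitted model.

Two sources of dependence between tissues enter the model. One is the sharing of eQTL. The other is correlated noise from overlapping donors, described by a correlation matrix $\Delta$ common to all pairs. Li et al. observe that genes may differ in their correlation patterns, and they propose relaxing the assumption of a common $\Delta$ as a direction for research.

In this paper we ask how far the assumption can be relaxed when only z-statistics are available. The difficulty is visible with two tissues. For a centered normal vector with covariance $C$ we have $\mathbb E Z_1^2Z_2^2=C_{11}C_{22}+2C_{12}^2$, so variation in the noise correlation can imitate eQTL sharing. Higher moments separate the two effects, but we show that the required order grows exponentially with the number of tissues.

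The paper makes four contributions:

1. an explicit estimate of $\mathbf p$ that is unbiased under arbitrary variation in $\Delta$, and a proof that moments of order at least $2^{K+1}-2$ are needed;
2. a doubly exponential lower bound on the minimax asymptotic variance, for independent effects of any size and for correlated effects with variances below one;
3. a threshold of order $\log\log N$ for the number of tissues at which a nearly parametric rate is possible, for independent effects of equal variance;
4. an impossibility result for estimation and for false discovery rate (FDR) controlled testing when effects are weak.

### 1.1 Related work

Flutre et al. (2013) also model tissue specificity by binary configurations. HT-eQTL (Li, Jima, Wright and Nobel, 2018) extends MT-eQTL to about twenty tissues by assembling two-tissue fits, and it retains a common $\Delta$. Urbut et al. (2019) use more flexible priors for the effects. We know of no earlier risk bounds for these models under unknown, pair-specific noise correlations.

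Mixtures of centered multivariate normals over the covariance matrix are not identifiable in general (Letac and Massam, 2018). Blomenhofer et al. (2023) study moment identifiability for generic finite mixtures. Our mixing distribution is nonparametric, and we estimate only the law of the diagonal of the covariance.

The closest lower bounds concern population recovery, where a distribution on $\{0,1\}^K$ is observed through known, independent noise. With bit flips, estimating one probability to fixed accuracy takes $\exp\Theta(K^{1/3})$ samples (De, O'Donnell and Servedio, 2017; Polyanskiy, Suresh and Wu, 2017). In that setting, inverting the noise coordinate by coordinate gives an unbiased estimate with variance $e^{O(K)}/N$, so doubly exponential behavior cannot occur.

We borrow several tools. Lemma D.1 is a version of the duality between two-point bounds and linear estimates (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), and our use of complex interpolation follows the population recovery papers. Removing a nuisance parameter by making derivatives vanish is the idea of higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018). The priors in Corollary 4.4 are adapted from Špalek (2008); see also Linial and Nisan (1990). The new ingredients are the geometric hierarchy of degrees in Theorem 3.1 and the inclusion-exclusion identity of Lemma A.2.

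## 2 The Model with Pair-Specific Correlations

### 2.1 Hierarchical Model

For $\lambda=1,\dots,N$, let $(\Gamma_\lambda,\Delta_\lambda,\mathbf Z_\lambda)$ be independent copies of a triple satisfying

$$(\Gamma,\Delta)\sim\pi,\qquad \mathbf Z\mid\Gamma,\Delta\ \sim\ \mathcal N_K(\mathbf 0,\ \Delta+\Sigma_\Gamma),\qquad \Sigma_\gamma:=\Sigma\cdot\gamma\gamma^T .$$

Here $\Gamma\in\{0,1\}^K$, $\Delta$ is a correlation matrix, and the dot denotes the entrywise product. Only the vectors $\mathbf Z_\lambda$ are observed. When $\Delta$ is constant this is the MT-eQTL model with zero mean effect, the version that Li et al. fit to the GTEx data.

The effect covariance $\Sigma$ is known, and $\sigma^2:=\min_k\Sigma_{kk}>0$. We write $\mathbf p$ for the law of $\Gamma$, so that $p_{\mathbf 0}$ is the null proportion. We do not assume that $\Delta$ and $\Gamma$ are independent, since genes whose expression is more correlated across tissues may also share more of their regulation.

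For $0<\rho\le1/2$, let $\mathcal P(\rho)$ be the set of laws $\pi$ under which $\|\Delta-I\|_F\le\rho$, where $\|\cdot\|_F$ is the Frobenius norm. The minimax risk for the null proportion is

$$R_N=\inf_{\hat p}\ \sup_{\pi\in\mathcal P(\rho)}\ \mathbb E_\pi(\hat p-p_{\mathbf 0})^2 .$$

### 2.2 Two Benchmarks

Suppose that $\Delta=I$ and $\Sigma=\sigma^2I$. Then the sample mean of $\prod_k(1+\sigma^2-Z_k^2)/\sigma^2$ is unbiased for $p_{\mathbf 0}$, with variance at most

$$[1+2(1+\sigma^{-2})^2]^K/N. \tag{1}$$

A similar bound holds for arbitrary $\pi$ and $\Sigma$ if each pair has a null replicate. This includes any known $\Delta$, for which the replicate can be simulated.

**Proposition 2.1.** *Suppose each $\mathbf Z$ is accompanied by a vector $\mathbf Z'$ that, given $(\Gamma,\Delta)$, is $\mathcal N_K(\mathbf 0,\Delta)$ and independent of $\mathbf Z$. Then each $p_\gamma$ has an unbiased estimate with variance at most $[32K(1+\sigma^{-2})]^{2K}/N$.*

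From here on no replicate is available. All proofs are in the supplementary material.

## 3 Estimation of the Configuration Probabilities

Our first result shows that $\mathbf p$ and its marginals remain estimable at the parametric rate.

**Theorem 3.1.** *Let $S$ be a set of $r$ tissues and let $\zeta\in\{0,1\}^S$. There is a polynomial $g$ of degree $3^r-1$ such that, for every configuration $\Gamma$ and every correlation matrix $\Delta$,*

$$\mathbb E[g(\mathbf Z)\mid\Gamma,\Delta]=\mathbb I(\Gamma_S=\zeta),\qquad \mathbb E[g(\mathbf Z)^2\mid\Gamma,\Delta]\le[24(1+\sigma^{-2})]^{3^r}.$$

*The polynomial depends on $\Sigma$ only through its diagonal.*

The polynomial is a product of single-tissue factors of degrees $2,6,18,\dots$. Exponential growth of the degree is necessary.

**Theorem 3.2.** *Fix any $\Sigma$ and any non-empty open set $\mathcal O$ of correlation matrices. There are two laws on $\{0,1\}^K\times\mathcal O$ with different null proportions under which $\mathbf Z$ has the same moments of every order less than $2^{K+1}-2$.*

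Theorem 3.2 applies to the nine-tissue GTEx estimate of $\Sigma$, with any neighborhood of the estimated $\Delta$. In that case the moments through order 1021 do not determine $p_{\mathbf 0}$.

## 4 Limits of Multi-Tissue Inference

### 4.1 Asymptotic Variance

The obstruction extends from moment methods to all estimates.

**Theorem 4.1.** *Assume one of the following:*

*(i) $\Sigma$ is diagonal, and $\tau=\max_k\Sigma_{kk}/(1+\Sigma_{kk})$;*

*(ii) $\Sigma$ has arbitrary correlations, and $\tau=\max_k\Sigma_{kk}<1$.*

*Then for every $K\ge1$ and $0<\rho\le1/2$,*

$$\frac1{64}\prod_{j=1}^K\big(\tau^{-2^j}-1\big)\ \le\ \liminf_{N\to\infty}NR_N\ \le\ \sup_N NR_N\ \le\ [24(1+\sigma^{-2})]^{3^K}.$$

Neither bound depends on $\rho$. As an example, take $K=9$ and $\Sigma=5I$, whose diagonal is comparable to the GTEx estimates. With $\Delta=I$, formula (1) gives risk below $2\times10^5/N$. With any $\rho>0$, Theorem 4.1 gives $\liminf NR_N>10^{78}$.

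### 4.2 A Growing Number of Tissues

Theorem 4.1 holds $K$ fixed, and its constant is approached only for extremely large $N$. The next result lets $K$ grow with $N$.

**Theorem 4.2.** *Fix $\sigma>0$ and $0<\rho\le1/2$, and let $\Sigma=\sigma^2I$.*

*(a) If $3^K=o(\log N)$, then $R_N\le N^{-1+o(1)}$.*

*(b) There is a constant $c=c(\sigma,\rho)>0$ such that $R_N\ge N^{-1+c}$ for all sufficiently large $N$ and all $K$ with $2^K\ge\log N$. Any $c<1$ is allowed if $\sigma$ is small enough in terms of $c$ and $\rho$.*

By (1), the rate $N^{-1+o(1)}$ is available for $K=o(\log N)$ tissues when $\Delta=I$. Variation in $\Delta$ reduces this range to order $\log\log N$.

### 4.3 Weak Effects and the False Discovery Rate

The MT-eQTL model is marginally compatible: restricting it to a subset of tissues gives a model of the same form. When effects are weak and $\Delta$ varies, the low-order marginal models can be essentially all that the data reveal.

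**Theorem 4.3.** *Let $1\le r\le K$ and $0<\epsilon\le1$, and let $\Sigma$ be any effect covariance with*

$$\operatorname{tr}\Sigma\le\frac{\epsilon\rho}{50\,rK}. \tag{2}$$

*Suppose that $\mathbf p$ and $\mathbf p'$ have the same marginal on every set of fewer than $r$ tissues. Then there are laws $\pi,\pi'\in\mathcal P(\rho)$, a number $\delta\in[0,\epsilon]$, and a mass function $\mathbf q$ with $q_{\mathbf 1}=0$, such that:*

- *the laws of $\Gamma$ under $\pi$ and $\pi'$ are $(1-\delta)\mathbf p+\delta\mathbf q$ and $(1-\delta)\mathbf p'+\delta\mathbf q$;*
- *the two laws of $\mathbf Z$ are within total variation distance $\exp(-2^r)$.*

**Corollary 4.4.** *Let $0<\epsilon\le1/4$ and $r=\lceil\log_2\log N\rceil+1$, with $N\ge3$. Assume (2) and $K\ge6r^2/\epsilon$.*

*(a) There are two laws in $\mathcal P(\rho)$, one with $p_{\mathbf 0}\le\epsilon$ and one with $p_{\mathbf 0}\ge1-2\epsilon$, whose $N$-sample distributions are within total variation distance $1/N$.*

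*(b) Consider testing $H_{0,\lambda}:\Gamma_\lambda\ne\mathbf 1$ against an eQTL in all tissues. There is a law in $\mathcal P(\rho)$ with $p_{\mathbf 1}\ge1-2\epsilon$ under which every procedure that controls the FDR at level $\alpha$ throughout $\mathcal P(\rho)$ makes no discovery with probability at least $1-\alpha-1/N$.*

If $2\epsilon\le\alpha$, an analyst who knew the prior in (b) could reject every hypothesis. Weak effects alone do not explain the loss. Take $K$ of order $r^2$, and $\Sigma=\sigma^2I$ with equality in (2). With a null replicate, Proposition 2.1 then estimates each $p_\gamma$ with variance $N^{-1+o(1)}$.

## 5 Conclusion

A common null correlation matrix is not needed to identify the configuration probabilities, but dropping it can increase the cost of estimating them from exponential to doubly exponential. Proposition 2.1 indicates a remedy: information about $\Delta$ should be recorded for each pair, for example through a null replicate.

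Several questions remain. Our lower and upper bounds grow with $2^K$ and $3^K$, and we have not determined the exact base. The risk lower bounds do not cover effects that are both strong and correlated, as in the GTEx fit; there we have only Theorem 3.2. Finally, the lower bounds allow $\Delta$ to depend on $\Gamma$ and use one z-vector per matrix. They do not address models in which the two are independent, or in which many unlinked SNPs are known to share a matrix.

# Supplementary Materials

## A Balanced Exponents

For a multi-index $n\in\mathbb N_0^K$, write $|n|=\sum n_k$ and $n!=\prod n_k!$. Let $n_S$ be $n$ with its entries outside $S$ set to zero. We use the convention $0^0=1$.

**Definition.** The index $n$ is *balanced* if $2\max_kn_k\le|n|$. It is *superincreasing* if each of its positive entries, in sorted order, exceeds the sum of those before it. The zero index has both properties. Let $w(n)$ be the indicator that $n$ is superincreasing.

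The $i$th smallest positive entry of a superincreasing index is at least $2^{i-1}$. Such an index with $r$ positive entries therefore has $|n|\ge2^r-1$.

Let $\phi_C$ be the $\mathcal N_K(\mathbf 0,C)$ density. Taking Fourier transforms gives the classical identities

$$\frac{\partial\phi_C}{\partial C_{kk}}=\frac12\,\partial_{z_k}^2\phi_C,\qquad \frac{\partial\phi_C}{\partial C_{kl}}=\partial_{z_k}\partial_{z_l}\phi_C\quad(k<l). \tag{3}$$

**Lemma A.1.** *Define $A(n)$ by $\exp(\sum_{k<l}t_kt_l)=\sum_nA(n)t^n/n!$. Then $A(n)=0$ unless $n$ is balanced. If $m$ is balanced and $|m|=d$, then $A(2m)\ge d!/3^d$.*

*Proof.* Take $n_k$ points of color $k$. Then $A(n)$ counts the perfect matchings with no monochromatic pair. There are none if one color has a strict majority.

Now let $n=2m$ be balanced. While at least four color classes remain, merge the two smallest; the merged class has at most $d$ points. This leaves three classes, possibly empty, with sizes $N_i\le d$ summing to $2d$. Put $a_i=d-N_i$, so that $\sum a_i=d$ and $N_1=a_2+a_3$, and similarly for the other classes. The number of matchings with $a_i$ pairs between the two classes other than $i$ is

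$$\frac{N_1!N_2!N_3!}{a_1!a_2!a_3!}\ge a_1!a_2!a_3!\ge \frac{d!}{3^d}.\qquad\blacksquare$$

In particular, for balanced $m$ we can write $t^{2m}=\prod_{k<l}(t_kt_l)^{d_{kl}}$ with $\sum d_{kl}=|m|$. By (3),

$$\prod_k\Big(\frac{\partial}{\partial C_{kk}}\Big)^{m_k}\phi_C=2^{-|m|}\partial_z^{2m}\phi_C=2^{-|m|}\prod_{k<l}\Big(\frac{\partial}{\partial C_{kl}}\Big)^{d_{kl}}\phi_C. \tag{4}$$

Thus balanced derivatives in the variances can be reproduced by changing only the covariances. The next lemma describes what remains once these derivatives are removed.

Let $U(x)=\sum_nU_nx^n$ be a power series with coefficients in a Banach space, absolutely convergent on a neighborhood of the closed unit polydisc. For $\nu:\{0,1\}^K\to\mathbb R$, put $\hat\nu(n)=\sum_\gamma\nu_\gamma\gamma^n$. Let $\gamma\setminus m$ be $\gamma$ with its entries in $\operatorname{supp}m$ set to zero.

**Lemma A.2.** *There are numbers $\mu(m)$ and $w_D(n)$, for integers $D\ge1$, such that:*

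- *$|\mu(m)|\le2^{|\operatorname{supp}m|}$, and $\mu(m)=0$ unless $m$ is balanced;*
- *$|w_D(n)|\le3^{|\operatorname{supp}n|}$, and $w_D(n)=w(n)$ when $|n|<D$;*
- *for all $U$ and $\nu$,*

$$\sum_\gamma\nu_\gamma U(\gamma)+\sum_{0<|m|<D}\mu(m)\sum_\gamma\nu_\gamma\gamma^m\,\frac{\partial^mU(\gamma\setminus m)}{m!}=\sum_nw_D(n)\hat\nu(n)U_n. \tag{5}$$

*If $\hat\nu(n)=0$ whenever $|\operatorname{supp}n|<r$, and $D\le2^r-1$, then only terms with $|n|\ge D$ contribute to the right side.*

*Proof.* Define

$$\mu(m)=\sum_{S\subseteq\operatorname{supp}m}(-1)^{|\operatorname{supp}m|-|S|}\,w(m_S),\qquad w_D(n)=\sum_{S\subseteq\operatorname{supp}n,\ |n_S|<D}\mu(n_S).$$

The size bounds are immediate, and $\mu(0)=1$. Möbius inversion gives $w_D(n)=w(n)$ for $|n|<D$.

If $m$ is not balanced, some $m_j$ exceeds the sum of the other entries. Then $w(m_{S\cup\{j\}})=w(m_S)$ for every $S$ not containing $j$, so the terms of $\mu(m)$ cancel in pairs.

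Termwise differentiation gives

$$\gamma^m\,\frac{\partial^mU(\gamma\setminus m)}{m!}=\sum_{n:\ n_{\operatorname{supp}m}=m}U_n\gamma^n .$$

Multiply by $\mu(m)\nu_\gamma$ and sum over $\gamma$ and $|m|<D$ to obtain (5). The last assertion holds because a superincreasing index with at least $r$ positive entries has $|n|\ge2^r-1$. ∎

We often use the *parity weights* $\nu_\gamma=(-1)^{K-|\gamma|}$. For these, $\hat\nu(n)=1$ if $n$ has full support, and $\hat\nu(n)=0$ otherwise. We also write $h(\gamma)=\mathbb I(\gamma=\mathbf 0)$.

## B Proofs of Proposition 2.1 and Theorem 3.1

*Proof of Proposition 2.1.* Condition on $(\Gamma,\Delta)$ and put $W=\mathbf Z+i\mathbf Z'$. Then $\mathbb Ee^{t^TW}=\exp(t^T\Sigma_\Gamma t/2)$. With $Y\sim\mathcal N_K(\mathbf 0,\Sigma)$, it follows that

$$\mathbb E\prod_{k\in S}W_k^2=\Big(\mathbb E\prod_{k\in S}Y_k^2\Big)\prod_{k\in S}\Gamma_k.$$

Since $\exp(\mathbb E\log\chi_1^2)>1/4$, Jensen's inequality gives $\mathbb E\prod_SY_k^2\ge\prod_S(\Sigma_{kk}/4)$.

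Let $r=|S|\ge1$. Each $|W_k|^2$ is bounded by $1+\Sigma_{kk}$ times a $\chi^2_2$ variable, whose $2r$th moment is at most $(4r)^{2r}$. By Hölder's inequality, $\|\prod_SW_k^2\|_2\le\prod_S4r(1+\Sigma_{kk})$.

The normalized real part of $\prod_SW_k^2$ is therefore unbiased for $\prod_S\Gamma_k$, with $L^2$ norm at most $[16K(1+\sigma^{-2})]^K$. Finally, $\mathbb I(\Gamma=\gamma)$ is a signed sum of at most $2^K$ such monomials. ∎

*Proof of Theorem 3.1.* **Construction.** Take $S=\{1,\dots,r\}$. Put $n_i=3^{i-1}$ and $q_i=(n_i-1)/2=\sum_{j<i}n_j$. If $\zeta_i=1$, let

$$B_i(x)=\sum_{j>q_i}\binom{n_i}{j}x^j(1-x)^{n_i-j}.$$

If $\zeta_i=0$, let $B_i$ be one minus this polynomial. At $x\in\{0,1\}$ we have $B_i(x)=\mathbb I(x=\zeta_i)$, and the derivatives of orders $1,\dots,q_i$ vanish.

Let $g_i$ be the unique even polynomial whose mean under $\mathcal N(0,a)$ is $B_i((a-1)/\Sigma_{ii})$ for all $a>0$. It has degree $2n_i$. Set $g(z)=\prod_ig_i(z_i)$, which has degree $3^r-1$.

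**Unbiasedness.** The mean of $g$ under $\mathcal N_K(\mathbf 0,C)$ is a polynomial in $C$. Expand it in the off-diagonal entries about the diagonal matrix with entries $1+\Gamma_k\Sigma_{kk}$. The constant term is $\mathbb I(\Gamma_S=\zeta)$.

By (3) and Lemma A.1, every other coefficient is a multiple of $\prod_i\mathbb E g_i^{(\ell_i)}$ for a non-zero balanced index $\ell$. This product vanishes if some $\ell_i$ is odd. If $\ell=2m$, it is a multiple of $\prod_iB_i^{(m_i)}(\Gamma_i)$, which vanishes unless each $m_i$ is zero or lies in $(q_i,n_i]$. In that case, the largest $i$ with $m_i>0$ satisfies $m_i>q_i\ge\sum_{j<i}m_j$, contradicting balance. So all non-constant terms vanish.

**Second moment.** Put $a=1+\Gamma_i\Sigma_{ii}$, and let $\mathrm{He}_j$ denote the Hermite polynomials. The mean of $a^m\mathrm{He}_{2m}(z/\sqrt a)$ under $\mathcal N(0,a')$ is $(2m-1)!!\,(a'-a)^m$. Hence

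$$g_i(z)=\sum_{m=0}^{n_i}\frac{B_i^{(m)}(\Gamma_i)}{m!}\Big(\frac a{\Sigma_{ii}}\Big)^m\frac{\mathrm{He}_{2m}(z/\sqrt a)}{(2m-1)!!}.$$

Under $\mathcal N(0,a)$, the last fraction has second moment $4^m/\binom{2m}m\le2^m$. The absolute Taylor coefficients of $B_i$ at $0$ or $1$ sum to at most $3^{n_i}$. Thus

$$\|g_i(Z_i)\|_2\le[3\sqrt2\,(1+\sigma^{-2})]^{n_i}.$$

Gaussian hypercontractivity states that a polynomial $P$ of degree at most $2n$ in a normal variable satisfies $\|P\|_t\le(t-1)^n\|P\|_2$ for $t\ge2$ (Janson, 1997, Chapter 5). Apply it together with Hölder's inequality, using exponents $t_i=2^{r-i+2}$, whose reciprocals sum to less than $1/2$. Since $\sum n_i\le3^r/2$ and $\sum n_i(r-i+2)\le\frac54\,3^r$, we obtain

$$\|g\|_2^2\le\big[2^{5/2}\cdot3\sqrt2\,(1+\sigma^{-2})\big]^{3^r}=[24(1+\sigma^{-2})]^{3^r}.\qquad\blacksquare$$

## C Proof of Theorem 3.2

Suppose that a polynomial $g$ has conditional mean $h(\gamma)$ for every $(\gamma,\Delta)\in\{0,1\}^K\times\mathcal O$. The function $u(C)=\int g\phi_C$ is a polynomial of degree at most $(\deg g)/2$. It equals $h(\gamma)$ on an open subset of the affine space

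$$\mathcal S_\gamma=\{C:\ C_{kk}=1+\gamma_k\Sigma_{kk}\text{ for all }k\},$$

and hence on all of $\mathcal S_\gamma$.

Put $U(x)=u(\operatorname{diag}(1+x_k\Sigma_{kk}))$. Then $U(\gamma)=h(\gamma)$. By (4), $\partial^mU(\gamma)=0$ for all balanced $m\ne0$. Apply (5) with the parity weights and $D=2^K-1$. The left side is $\pm1$, so $U_n\neq0$ for some $|n|\ge2^K-1$. Therefore $\deg g\ge2^{K+1}-2$.

It follows that $h$ is outside the span of the conditional moments of lower order, including the constant, viewed as functions on $\{0,1\}^K\times\mathcal O$. By linear algebra, some finitely supported signed measure annihilates these moments but not $h$. Its normalized positive and negative parts are the required laws. ∎

## D Proofs of Theorems 4.1 and 4.2

The upper bounds in both theorems follow from Theorem 3.1. We prove the lower bounds.

### D.1 Reduction to Linear Estimates

Let $\Theta$ be the set of $\theta=(\gamma,\Delta)$ with $\|\Delta-I\|_F\le\rho$. Write $\phi_\theta=\phi_{\Delta+\Sigma_\gamma}$ and $h(\theta)=h(\gamma)$.

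**Lemma D.1.** *Let $Q$ be the density of $\mathbf Z$ under some $\pi_*\in\mathcal P(\rho)$, and assume that $\phi_\theta/Q\in L^2(Q)$ for all $\theta\in\Theta$. There are a function $g\in L^2(Q)$ and a constant $a$ with*

$$\|g\|_Q^2\le32NR_N,\qquad \sup_{\theta\in\Theta}\Big|\int g\phi_\theta+a-h(\theta)\Big|\le\sqrt{8R_N}.$$

*Proof.* Let $\xi$ be a finitely supported signed measure on $\Theta$ with total mass zero, and put $v_\xi=\sum\xi_\theta\phi_\theta/Q$. Suppose first that $\|\xi\|_1\le1$ and $\|v_\xi\|_Q^2\le1/(4N)$.

The priors $(1-\|\xi\|_1/2)\pi_*+\xi^\pm$ belong to $\mathcal P(\rho)$ and give densities at least $Q/2$. The $\chi^2$ divergence between these densities is at most $1/(2N)$. For $N$ observations it is at most $e^{1/2}-1<1$, so the total variation distance is at most $1/2$. Le Cam's two-point bound gives $R_N\ge\xi(h)^2/8$.

By homogeneity, every such $\xi$, without the size restrictions, satisfies

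$$|\xi(h)|\le\sqrt{8R_N}\,\big(\|\xi\|_1+2\sqrt N\|v_\xi\|_Q\big).$$

Extend the functional $(\xi,v_\xi)\mapsto\xi(h)$ to $\ell^1(\Theta)\times L^2(Q)$ by the Hahn–Banach theorem. This gives

$$\xi(h)=\xi(b)+\langle g,v_\xi\rangle_Q,\qquad \|b\|_\infty\le\sqrt{8R_N},\quad \|g\|_Q\le2\sqrt{8NR_N}.$$

Taking $\xi$ to be a difference of two point masses shows that $h(\theta)-b(\theta)-\int g\phi_\theta$ is constant. ∎

### D.2 A Hermite Bound

In case (i), let $G(x)=\operatorname{diag}(1+(1-x_k)\Sigma_{kk})$. In case (ii), let $G(x)=\operatorname{diag}(1+x_k\Sigma_{kk})$. In either case, $G(0)$ is one of the matrices $I+\Sigma_\gamma$, and the vertices of the cube give the $2^K$ possible diagonals. Moreover, $G(x)_{kk}=a_k(1+\tau_kx_k)$ with $|\tau_k|\le\tau<1$.

By (3),

$$\frac{\phi_{G(x)}(z)}{\phi_{G(0)}(z)}=\sum_nx^n\prod_k\frac{(\tau_k/2)^{n_k}}{n_k!}\,\mathrm{He}_{2n_k}(z_k/\sqrt{a_k}).$$

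The coefficients are orthogonal in $L^2(\phi_{G(0)})$, whose norm we denote by $\|\cdot\|_0$. Their squared norms are $\prod_k\tau_k^{2n_k}\psi(n_k)$, where $\psi(j)=4^{-j}\binom{2j}j\le1$.

If $\|g\|_0<\infty$, the series for $U(x)=\int g\phi_{G(x)}$ therefore converges for $\max|x_k|<1/\tau$. For bounded weights $\omega$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_n\omega(n)U_n\Big|^2\le\|g\|_0^2\sum_n\omega(n)^2\,\tau^{2|n|}\prod_k\psi(n_k). \tag{6}$$

### D.3 Proof of Theorem 4.1

Let $V=\liminf NR_N$, which is finite by the upper bound. Take

$$Q=\tfrac12\phi_{G(0)}+2^{-K-1}\sum_\gamma\phi_{I+\Sigma_\gamma}.$$

Lemma D.1 applies because $\Delta+\Sigma_\gamma\preceq\frac32(I+\Sigma_\gamma)$. Along a subsequence on which $NR_N\to V$, take a weak limit of the functions it provides. The limit $g$ satisfies $\|g\|_Q^2\le32V$, hence $\|g\|_0^2\le64V$. Also, $\int g\phi_\theta-h(\theta)$ is constant on $\Theta$.

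For each $\gamma$ we have $g\in L^2(\phi_{I+\Sigma_\gamma})$. By the Cauchy–Schwarz inequality, $u(C)=\int g\phi_C$ is real analytic on the convex set $\{0\prec C\prec2(I+\Sigma_\gamma)\}$. It is constant on a neighborhood of $I+\Sigma_\gamma$ in $\mathcal S_\gamma$, and hence on the intersection of $\mathcal S_\gamma$ with that convex set. Under either (i) or (ii), this intersection contains the diagonal matrix in $\mathcal S_\gamma$.

By (4), all non-zero balanced derivatives of $U$ vanish at every vertex. Use (5) with the parity weights and let $D\to\infty$. Dominated convergence gives $\pm1=\sum_{n\in\mathcal I}U_n$, where $\mathcal I$ is the set of superincreasing indices with full support. By (6),

$$1\le64V\sum_{n\in\mathcal I}\tau^{2|n|}\prod_k\psi(n_k).$$

It remains to bound this sum. An index in $\mathcal I$ is determined by one of $K!$ orderings and by the amounts $e_i\ge1$ by which its $i$th smallest entry exceeds the sum of the smaller ones. In these coordinates, $|n|=\sum_i2^{K-i}e_i$. Since $\psi(j)\le(3j)^{-1/2}$ for $j\ge1$, and $i^2\le3\cdot2^{i-1}$, we have

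$$K!\prod_k\psi(n_k)\le\prod_{i=1}^K\frac{i}{\sqrt{3\cdot2^{i-1}}}\le1.$$

Summing the geometric series in $e_1,\dots,e_K$ bounds the sum by $\prod_{j=1}^K(\tau^{-2^j}-1)^{-1}$. ∎

### D.4 Proof of Theorem 4.2(b)

The risk is non-decreasing in $K$, since one may append tissues with no eQTL and independent noise. We may therefore take $K=\lceil\log_2\log N\rceil$. Every factor $e^{O(K^2)}$ is then $N^{o(1)}$.

Put $s=1+\sigma^2$ and $\tau=\sigma^2/s$, and use case (i) of Section D.2. Suppose that $R_N\le N^{-1+c}$ for infinitely many $N$, where $0<c<1$. Apply Lemma D.1 with $Q=\phi_{sI}$. Its constant satisfies $|a|\le\|g\|_Q+\sqrt{8R_N}$, as is seen at $\theta=(\mathbf 1,I)$. Absorbing it into $g$, we obtain

$$\|g\|_0=O(N^{c/2}),\qquad \sup_\theta\Big|\int g\phi_\theta-h(\theta)\Big|\le\beta:=\sqrt8\,N^{(c-1)/2}.$$

**Step 1: complex correlations.** Fix $\gamma$, and let $C=I+\Sigma_\gamma$ and $\rho_0=\min\{\rho,1/(8s)\}$. Let $H$ be complex symmetric, with zero diagonal and $\|H\|_F\le\rho_0$. Then $\|(C+H)^{-1}-C^{-1}\|_{\mathrm{op}}\le1/(4s)$. For real $z$, it follows that

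$$\operatorname{Re}z^T(C+H)^{-1}z\ge\frac{3|z|^2}{4s}.$$

Also $|\det(C+H)|\ge2^{-K}$. Hence $\|\phi_{C+H}/Q\|_Q\le e^{O(K)}$.

The function $F(H)=\int g\phi_{C+H}-h(\gamma)$ is thus holomorphic and bounded by $M=N^{c/2+o(1)}$ on this ball. For real $H$ it is bounded by $\beta$.

Fix $T>1$ and put $\rho_1=\rho_0/(1+T)$. If $\|H\|_F\le\rho_1$, consider $y\mapsto F(\operatorname{Re}H+y\operatorname{Im}H)$ on the upper half-disc of radius $T$. The circular arc has harmonic measure $\kappa=(4/\pi)\arctan(1/T)$ at $y=i$. Subharmonicity of $\log|F|$ gives

$$|F(H)|\le\eta:=\beta^{1-\kappa}M^\kappa=N^{(c-1+\kappa)/2+o(1)}.$$

**Step 2: balanced derivatives.** For $t\in\mathbb C^K$, let $H(t)$ be the off-diagonal part of $tt^T$, so that $\|H(t)\|_F\le|t|^2$. By (3), the coefficient of $t^n$ in $F(H(t))$ is

$$\frac{A(n)}{n!}\int g\,\partial_z^n\phi_C\qquad(n\ne0).$$

Let $m$ be balanced with $|m|=d>0$. Apply Cauchy's estimate on the torus $|t_k|^2=\rho_1m_k/d$. Using Lemma A.1 and the inequalities $(2m)!\le4^dm!^2$, $m!\le\prod m_k^{m_k}$ and $d!\ge(d/e)^d$, we find

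$$\Big|\int g\,\partial_z^{2m}\phi_C\Big|\le\eta\,\frac{(2m)!}{A(2m)}\prod_k\Big(\frac{\rho_1m_k}d\Big)^{-m_k}\le\eta\,m!\Big(\frac{12e}{\rho_1}\Big)^d.$$

By (4), $|\partial^mU|/m!\le\eta L^d$ at every vertex, where $L=\max\{1,6e\sigma^2/\rho_1\}$.

**Step 3: contradiction.** Fix $0<b\le1/2$ and put $D=\lfloor b\log N\rfloor$. For large $N$ we have $1\le D\le2^K-1$. Apply (5) with the parity weights, and bound its right side by (6). Since $\sum_{|n|\ge D}\tau^{2|n|}\le\tau^D(1-\tau)^{-K}$,

$$1-2^K\beta\ \le\ (4D)^K\eta L^D+3^K(1-\tau)^{-K/2}\|g\|_0\,\tau^{D/2}.$$

The left side tends to one. The right side tends to zero provided that

$$c<\min\{\,b\log(1/\tau),\ 1-\kappa-2b\log L\,\}.$$

The minimum is positive when $b$ is small, which proves the first claim.

Given any $c<1$, choose $T$ so that $\kappa<1-c$, and take $b=1/2$. For small $\sigma$ we have $L=1$ and $\log(1/\tau)>2$, which proves the second claim. ∎

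## E Proof of Theorem 4.3

**Step 1: a smooth law for the correlations.** We use the standard construction by repeated convolution of uniform densities. For each $i=0,\dots,r-1$, take $2^{i+1}$ independent variables uniform on $[-b_i,b_i]$, where $b_i=\rho/(2^{i+2}rK)$. Let $f$ be the density of the sum of all of them. It is supported on $[-\rho/(2K),\rho/(2K)]$.

If $2^i\le j<2^{i+1}$, we may place $j$ derivatives on distinct factors of level $i$. Each differentiated factor has total variation norm $1/b_i$. Hence

$$\|f^{(j)}\|_1\le(4jrK/\rho)^j\le j!\,J^j\qquad(1\le j<2^r),\qquad J:=11rK/\rho.$$

Let $H$ be a symmetric random matrix with zero diagonal and independent entries of density $f$ above the diagonal. Denote its law by $P_H$. Then $\|H\|_F\le\rho/2$.

To each $(\gamma,H)$ associate the matrix

$$\Delta=I+H-(\Sigma_\gamma-\operatorname{diag}\Sigma_\gamma).$$

It has unit diagonal and $\|\Delta-I\|_F\le\rho/2+\operatorname{tr}\Sigma\le\rho$. The resulting covariance of $\mathbf Z$ is $C(\gamma,H)$, where

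$$C(x,H)=I+H+\operatorname{diag}(x_k\Sigma_{kk}).$$

It therefore suffices to construct laws for $(\gamma,H)$.

**Step 2: the remainder.** Consider the $L^1$-valued function $U(x)=\mathbb E\,\phi_{C(x,H)}$. Taking Fourier transforms identifies its coefficients as

$$U_n=\frac1{n!}\prod_k(\Sigma_{kk}/2)^{n_k}\ \mathbb E\,\partial_z^{2n}\phi_{I+H}.$$

Since $I+H\succeq I/2$, the density $\phi_{I+H}$ has $\phi_{I/2}$ as a convolution factor. Moreover,

$$\|\partial^{2n}_z\phi_{I/2}\|_1\le2^{|n|}\sqrt{(2n)!}\le4^{|n|}n!.$$

Thus $\|U_n\|_1\le\prod_k(2\Sigma_{kk})^{n_k}$, and Lemma A.2 applies.

Take $\nu=\mathbf p-\mathbf p'$ and $D=2^r-1$. Then $|\hat\nu|\le1$, and $\hat\nu(n)=0$ when $|\operatorname{supp}n|<r$. By (2), the right side of (5) has $L^1$ norm at most

$$\sum_{d\ge D}(6\operatorname{tr}\Sigma)^d\le2(0.06)^D\le2\exp(-2^r). \tag{7}$$

**Step 3: the correction terms are signed mixtures.** Let $m$ be balanced with $0<|m|<D$. By (4) and integration by parts in $H$, at every vertex $\gamma$ we have

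$$\frac{\partial^mU(\gamma)}{m!}=\int\phi_{C(\gamma,H)}\,\xi_m(dH),$$

where

$$\xi_m(dH)=\frac1{m!}\prod_k\Big(-\frac{\Sigma_{kk}}2\Big)^{m_k}\prod_{k<l}f^{(d_{kl})}(H_{kl})\,dH.$$

This measure has total mass zero. Since $\prod_{k<l}d_{kl}!\le\sqrt{(2m)!}\le2^{|m|}m!$, it satisfies $\|\xi_m\|\le\prod_k(J\Sigma_{kk})^{m_k}$.

The second sum in (5) therefore equals $\int\phi_{C(\gamma,H)}\,d\xi$ for a signed measure $\xi$ on pairs $(\gamma,H)$. The measure $\xi$ has total mass zero on each configuration. It vanishes on the configuration $\mathbf 1$, because $\gamma\setminus m\ne\mathbf 1$ when $m\ne0$. By (2), $2J\operatorname{tr}\Sigma\le0.44\epsilon$, and so

$$\|\xi\|\le2\sum_{d\ge1}(2J\operatorname{tr}\Sigma)^d\le2\epsilon.$$

**Step 4: the two laws.** Put $a=\|\xi\|/2$ and define

$$\pi=\frac{\mathbf p\otimes P_H+\xi^+}{1+a},\qquad \pi'=\frac{\mathbf p'\otimes P_H+\xi^-}{1+a}.$$

The measures $\xi^+$ and $\xi^-$ have the same configuration marginal, which can be written $a\mathbf q$ with $q_{\mathbf 1}=0$. This gives the stated laws of $\Gamma$, with $\delta=a/(1+a)\le\epsilon$.

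The difference of the two densities of $\mathbf Z$ is the left side of (5) divided by $1+a$. Inequality (7) completes the proof. ∎

## F Proof of Corollary 4.4

Let $L=\lceil4/\epsilon\rceil+1\le6/\epsilon$. Consider the $r+1$ points

$$X=\{0,1\}\cup\{Lj^2:1\le j\le r-1\}\subseteq\{0,\dots,K\}.$$

The divided difference weights $\omega_x=\prod_{y\in X\setminus\{x\}}(y-x)^{-1}$ annihilate all polynomials of degree less than $r$. We have $\omega_0>0>\omega_1$, and

$$\frac{|\omega_{Lj^2}|}{\omega_0}=\frac1{Lj^2-1}\cdot\frac{2\,(r-1)!^2}{(r-1-j)!\,(r-1+j)!}\le\frac2{(L-1)j^2}.$$

These ratios sum to at most $4/(L-1)\le\epsilon$. The normalized positive and negative parts of $\omega$ are therefore laws on $X$ with equal moments of order less than $r$. The first gives mass at least $1-\epsilon$ to zero, and the second gives it none.

Draw $x$ from either law, and then draw a uniformly random set of $x$ tissues. The probability that this set contains $j$ specified tissues is a polynomial of degree $j$ in $x$. The two random sets thus have the same marginals on fewer than $r$ tissues. Note also that $N\exp(-2^r)\le1/N$.

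For (a), let the random set consist of the tissues with an eQTL, and apply Theorem 4.3.

For (b), let it consist of the tissues without an eQTL. Theorem 4.3 gives one law with $p_{\mathbf 1}\ge1-2\epsilon$ and, since $q_{\mathbf 1}=0$, another with $p_{\mathbf 1}=0$. Under the second law every null hypothesis is true, so a procedure controlling the FDR makes a rejection with probability at most $\alpha$. Under the first law this probability is at most $\alpha+1/N$. ∎

## References

Blomenhofer, A. T., Casarotti, A., Michałek, M. and Oneto, A. (2023). Identifiability for mixtures of centered Gaussians and sums of powers of quadratics. *Bulletin of the London Mathematical Society*.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Flutre, T., Wen, X., Pritchard, J. and Stephens, M. (2013). A statistical framework for joint eQTL analysis in multiple tissues. *PLoS Genetics* 9.

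Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Letac, G. and Massam, H. (2018). Gaussian approximation of Gaussian scale mixtures. arXiv:1810.02036.

Li, G., Jima, D., Wright, F. A. and Nobel, A. B. (2018). HT-eQTL: integrative expression quantitative trait loci analysis in a large number of human tissues. *BMC Bioinformatics* 19, 95.

Li, G., Shabalin, A. A., Rusyn, I., Wright, F. A. and Nobel, A. B. (2018). An empirical Bayes approach for multiple tissue eQTL analysis. *Biostatistics* 19. arXiv:1311.2948.

Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* 10.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

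Špalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

Urbut, S. M., Wang, G., Carbonetto, P. and Stephens, M. (2019). Flexible statistical methods for estimating and testing effects in genomic studies with multiple conditions. *Nature Genetics* 51.
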